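# A short existence proof for generalized ε-quasi solutions of set optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the existence theorem of Gutiérrez, López and Martínez for generalized ε-quasi solutions of finite dimensional set optimization problems. We minimize one continuous function on the epigraph, using only the Weierstrass theorem and the nearest point of a convex set. The ordering cone and the perturbations are those of the original theorem, and the objective map is ℓ-outer semicontinuous and ℓ-bounded from below. Local boundedness is no longer required. The feasible set must be closed or equal to the domain of the map. This condition is implicit in the original proof, and we show that it cannot be omitted.

**Keywords:** set optimization, generalized ε-quasi solution, existence theorem, epigraph, penalization

## 1 Introduction

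Let $f:\mathbb{R}^n\to\mathbb{R}$ be lower semicontinuous and bounded from below, let $C\subset\mathbb{R}^n$ be nonempty and closed, and consider the scalar problem

$$(\tilde{\mathcal P})\quad\begin{cases}\text{Minimize } f(x)\\ \text{subject to } x\in C.\end{cases}$$

This problem may have no solution. However, for every $\varepsilon>0$ it has an ε-quasi solution in the sense of Loridan [10]; i.e., a point $\bar x\in C$ with $f(\bar x)\le f(x)+\varepsilon\|x-\bar x\|$ for all $x\in C$. This follows from Ekeland's variational principle [2]. Hiriart-Urruty [8] observed that in $\mathbb{R}^n$ it suffices to minimize the coercive function $f+\varepsilon\|\cdot-x^0\|$, for a fixed $x^0$, and to apply the triangle inequality (see also [11, Theorem 2.12]).

Gutiérrez, López and Novo [5] studied generalized ε-quasi solutions of vector optimization problems. Gutiérrez, López and Martínez [4] extended them to set optimization problems ordered by the lower set less relation. There the error term has the form $\varepsilon\psi(\|x-\bar x\|)e$, where $\psi$ is subadditive and $e$ ranges over a set $G$ of directions. Their existence theorem [4, Theorem 4.5] applies to locally bounded, ℓ-outer semicontinuous maps $F$ that are ℓ-bounded from below. After a suitable vector $\xi$ has been found, its proof has three stages:

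- the function $F_\xi(x)=\inf_{y\in F(x)}\langle\xi,y\rangle$ is shown to be lower semicontinuous and bounded from below [4, Proposition 4.1];
- Qiu's extension [12] of Ekeland's principle is applied to $F_\xi$;
- the conclusion is carried back to $F$ by means of support functions [4, Proposition 4.2].

Related existence results come from vector and set-valued versions of Ekeland's principle. Göpfert, Tammer and Zălinescu [3] obtained such versions from minimal points in a product space, with the help of a linear functional on the image space. Sets of directions were treated by Bednarczuk and Zagrodny [1], Tammer and Zălinescu [14], Khanh and Quy [9], Qiu [13], and Hamel and Zălinescu [6]. Recently, Han [7] derived a set-valued principle by nonlinear scalarization. These results hold far beyond finite dimensions, and they rest on ordering principles, on iterative constructions or on Ekeland's principle itself.

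In this paper, we replace the three stages above by a single minimization. The penalty is Hiriart-Urruty's device [8]. Working with pairs $(x,y)$ and with a functional that is uniformly positive on the directions is taken from minimal point theory [3, 6, 14]. Our contribution is to combine these ideas so that the Weierstrass theorem applies directly.

Inserting the argument of [8] into the proof in [4] would not achieve this. The first and third stages would remain, and the penalty is not coercive when $\psi$ is bounded. We instead center the penalty at an almost minimal point of the epigraph, which bounds $x$, and we take $\xi$ strictly positive on the ordering cone, which bounds $y$. The function $F_\xi$ never appears, and local boundedness is not needed. We do need the feasible set to be closed or equal to $\operatorname{dom}F$. The statement of [4, Theorem 4.5] omits this condition, but it is false for arbitrary feasible sets (see Remark 3.3).

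Section 2 contains the definitions. In Section 3, we prove the theorem and discuss its hypotheses.

## 2 Preliminaries

We follow the notation of [4], and all norms are Euclidean. For $A\subset\mathbb{R}^m$, we write $\operatorname{cl}A$ for its closure, $\operatorname{co}A$ for its convex hull, and $\operatorname{cone}A:=\{\lambda a:\lambda\ge0,\ a\in A\}$. The ordering cone $D\subset\mathbb{R}^m$ is closed, convex, solid and pointed ($D\cap(-D)=\{0\}$).

If $K\subset\mathbb{R}^m$ is nonempty and convex with $0\notin\operatorname{cl}K$, then the point $p$ of $\operatorname{cl}K$ nearest to the origin satisfies

$$\langle p,z\rangle\ge\|p\|^2>0,\quad\forall z\in K.\tag{1}$$

To see this, expand $\|p+s(z-p)\|^2\ge\|p\|^2$, divide by $s\in(0,1]$ and let $s\to0$.

Sets $A,B\subset\mathbb{R}^m$ are compared through the relations

$$A\le_D^\ell B\iff B+D\subset A+D,\qquad A\lnsim_D^\ell B\iff B+D\subsetneq A+D.$$

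Let $F:\mathbb{R}^n\rightrightarrows\mathbb{R}^m$ be a set-valued map with domain $\operatorname{dom}F:=\{x:F(x)\ne\emptyset\}$.

**Definition 2.1** *The map $F$ is called*

- *ℓ-outer semicontinuous (ℓ-osc), if $\limsup_k(F(x^k)+D)\subset F(x)+D$ whenever $x^k\to x$, where the outer limit is the set of cluster points of sequences $y^k\in F(x^k)+D$;*
- *ℓ-bounded from below, if some $b\in\mathbb{R}^m$ satisfies $F(x)\subset b+D$ for all $x$;*
- *locally bounded, if every point has a neighborhood whose image under $F$ is bounded.*

Given a nonempty set $C\subset\operatorname{dom}F$, we study the problem

$$(\mathcal P)\quad\begin{cases}\text{Minimize } F(x)\\ \text{subject to } x\in C.\end{cases}$$

Let $\Psi$ be the class of continuous, nondecreasing, subadditive functions $\psi:[0,+\infty)\to[0,+\infty)$ that vanish exactly at $0$. Throughout, $\varphi:=\psi(\|\cdot\|)$ with $\psi\in\Psi$. Thus, $\varphi$ is continuous, it vanishes exactly at $0$, and

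$$\varphi(u+v)\le\psi(\|u\|+\|v\|)\le\varphi(u)+\varphi(v),\quad\forall u,v\in\mathbb{R}^n.\tag{2}$$

We write $\mathcal A:=(G,\varphi)$, where $G\subset\mathbb{R}^m$ is a nonempty set.

**Definition 2.2** [4, Definition 3.1] *For $\varepsilon>0$, the set $\ell\text{-}\mathrm E(\mathcal P,D,\mathcal A,\varepsilon)$ of generalized ε-quasi ℓ-solutions of $(\mathcal P)$ consists of the points $\bar x\in C$ for which the relation*

$$F(x)+\varepsilon\varphi(x-\bar x)e\lnsim_D^\ell F(\bar x)$$

*fails for all $x\in C$ and $e\in G$.*

We consider the same two classes of sets of directions as [4, Theorem 4.5].

**Assumption 1:** Either

(i) $G$ is closed and $G\subset D\setminus\{0\}$, or

(ii) $G$ is convex, $0\notin\operatorname{cl}G$ and $D\subset\operatorname{cone}G$.

## 3 Existence results

Assumption 1 enters only through the following standard separation property.

**Lemma 3.1** *Under Assumption 1, there exists $\xi\in\mathbb{R}^m$ such that*

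$$\langle\xi,d\rangle\ge\|d\|,\ \ \forall d\in D,\qquad\text{and}\qquad\langle\xi,e\rangle>1,\ \ \forall e\in G.\tag{3}$$

*Proof* Let $S:=\{d\in D:\|d\|=1\}$, a compact set. It suffices to find $p$ such that $\langle p,\cdot\rangle$ has a positive infimum on $S\cup G$, since a large multiple of $p$ then satisfies (3).

(i) The set $\operatorname{co}S$ is compact, and it does not contain $0$ because $D$ is pointed. By (1) with $K=\operatorname{co}S$, we have $\langle p,d\rangle\ge\|p\|^2\|d\|$ on $D$. This suffices, since $S\cup G$ is a closed subset of $D$ that does not contain $0$.

(ii) By (1) with $K=G$, we have $\langle p,e\rangle\ge\|p\|^2$ on $G$. Hence $\langle p,\cdot\rangle$ is positive on $S\subset(\operatorname{cone}G)\setminus\{0\}$, and its minimum on $S$ is positive by compactness. □

We now prove [4, Theorem 4.5] without local boundedness.

**Theorem 3.2** *In problem $(\mathcal P)$, let $C$ be closed or equal to $\operatorname{dom}F$, and let $F$ be ℓ-osc and ℓ-bounded from below. Let $\mathcal A=(G,\varphi)$, where $G$ satisfies Assumption 1 and $\varphi=\psi(\|\cdot\|)$ with $\psi\in\Psi$. Then $\ell\text{-}\mathrm E(\mathcal P,D,\mathcal A,\varepsilon)\ne\emptyset$ for every $\varepsilon>0$.*

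*Proof* The epigraph $\{(x,y):y\in F(x)+D\}$ is closed, by the definition of ℓ-outer semicontinuity. Hence, under either hypothesis on $C$, the nonempty set

$$M:=\{(x,y):x\in C,\ y\in F(x)+D\}$$

is closed. Take $\xi$ as in (3) and $b$ as in Definition 2.1. Then $\langle\xi,y-b\rangle\ge\|y-b\|$ on $M$, so $\mu:=\inf_{(x,y)\in M}\langle\xi,y-b\rangle$ is finite. Choose $(x^0,y^0)\in M$ with $\langle\xi,y^0-b\rangle<\mu+\varepsilon\psi(1)$, and define the continuous function

$$h(x,y):=\langle\xi,y-b\rangle+\varepsilon\varphi(x-x^0).$$

If $(x,y)\in M$ and $h(x,y)\le h(x^0,y^0)$, then $h(x,y)<\mu+\varepsilon\psi(1)$; thus,

$$\|y-b\|<\mu+\varepsilon\psi(1)\qquad\text{and}\qquad\psi(\|x-x^0\|)<\psi(1).$$

The second inequality gives $\|x-x^0\|<1$. So these points form a nonempty compact set, and $h$ attains its minimum over $M$ at some $(\bar x,\bar y)$.

Let $x\in C$, $e\in G$ and $t:=\varepsilon\varphi(x-\bar x)$, and suppose that $F(x)+te\le_D^\ell F(\bar x)$. Then $\bar y\in F(\bar x)+D\subset F(x)+te+D$; i.e., $(x,\bar y-te)\in M$. By minimality and (2),

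$$0\le h(x,\bar y-te)-h(\bar x,\bar y)=\varepsilon\varphi(x-x^0)-\varepsilon\varphi(\bar x-x^0)-t\langle\xi,e\rangle\le t\,(1-\langle\xi,e\rangle).$$

As $\langle\xi,e\rangle>1$, we obtain $t=0$, and so $x=\bar x$. Therefore $F(x)+te=F(\bar x)$, and the relation $F(x)+te\lnsim_D^\ell F(\bar x)$ cannot hold. Hence $\bar x\in\ell\text{-}\mathrm E(\mathcal P,D,\mathcal A,\varepsilon)$. □

**Remark 3.3** 1. *The hypothesis on $C$ cannot be omitted, even for locally bounded maps. Take $n=m=1$, $D=[0,+\infty)$, $G=\{1\}$, $\psi(s)=s$, $F(x)=\{|x|\}$, $C=(0,1)$ and $\varepsilon=1/2$. All the hypotheses listed in* [4, Theorem 4.5] *hold. However, for any $\bar x\in C$, the point $x=\bar x/2$ satisfies*

$$F(x)+\varepsilon|x-\bar x|=\{3\bar x/4\}\lnsim_D^\ell F(\bar x),$$

*so $\ell\text{-}\mathrm E(\mathcal P,D,\mathcal A,\varepsilon)=\emptyset$.*

2. *The proof in* [4] *applies the variational principle on $\mathbb{R}^n$ and regards the resulting point as feasible. This is justified when $C=\operatorname{dom}F$, or when $C$ is closed and $F$ is first restricted to $C$. Theorem 3.2 covers both cases.*

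3. *For arbitrary $C$, the hypotheses of* [4, Theorem 4.5] *still give a solution over $\operatorname{cl}C$. Indeed, let $x^k\in C$ converge to $x$ and take $y^k\in F(x^k)$. By local boundedness, $\{y^k\}$ has a cluster point, which lies in $F(x)+D$ by ℓ-outer semicontinuity. Hence $\operatorname{cl}C\subset\operatorname{dom}F$, and Theorem 3.2 applies to $\operatorname{cl}C$.*

**Remark 3.4** 1. *The proof shows that, for $x\in C\setminus\{\bar x\}$ and $e\in G$, even the nonstrict relation $F(x)+\varepsilon\varphi(x-\bar x)e\le_D^\ell F(\bar x)$ fails. It also locates the solution: if $r>0$ and $(x^0,y^0)\in M$ satisfies $\langle\xi,y^0-b\rangle<\mu+\varepsilon\psi(r)$, then the same argument gives $\|\bar x-x^0\|<r$.*

2. *Theorem 3.2 covers problems to which* [4, Theorem 4.5] *does not apply. Let $C=\mathbb{R}$, $D=\mathbb{R}^2_+$ and $F(x)=\{(s,s^{-1}\exp x):s>0\}$. The epigraph $\{(x,y):y\in\mathbb{R}^2_+,\ y_1y_2\ge\exp x\}$ is closed, so $F$ is ℓ-osc, and $F$ is ℓ-bounded from below with $b=0$. Every point of $F(x)$ is minimal in $F(x)+D$, so every set $A$ with $A+D=F(x)+D$ contains the unbounded set $F(x)$. Thus, no locally bounded map has the same epigraph as $F$.*
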